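# Beyond Saddles – Semi-Contraction of Analytic Gradient Flows Near Almost Every Bounded Trajectory

Claude

*Autonomous unpublished manuscript*

## Abstract

Contraction analysis explains the behavior of gradient descent without convexity, provided that a suitable metric exists. A single strict saddle rules out a global one. We show that for real analytic problems a semi-contraction metric always exists on the bounded trajectories, once a small set is removed. For any nonconstant analytic cost and any analytic metric on $\mathbb R^n$, the initial conditions with bounded continuous-time natural gradient trajectories form an open forward invariant set, plus a remainder covered by countably many Lipschitz hypersurfaces. On the open set, the flow is semi-contracting in a smooth conformal multiple of the given metric, and the negative curvature met along trajectories is locally uniformly integrable. For any $k$ fixed in advance, the set can be chosen so that the limit is a $C^k$ function of the initial condition. The critical points may be arbitrarily degenerate. The proof combines the recent non-oscillation theorem for gradient flows with a new construction of isolating blocks for non-oscillating trajectories of analytic systems in any dimension.

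## 1 Introduction

Wensing and Slotine [1] proposed contraction [2] as a replacement for convexity in the analysis of gradient descent, with over-parameterized networks as the motivating case. They observed that the strict saddles of such networks prevent global semi-contraction. They suggested discarding the null sets attracted to saddles and looking for semi-contraction regions that fill the remaining basins, with metrics allowed to become singular at the boundaries. They left open whether such regions exist.

Existing tools address this question under nondegeneracy assumptions. Strict saddles attract null sets [3], and blow-up extends this to certain non-strict saddles [4]. Near a normally attracting manifold of equilibria, the limit depends differentiably on the initial condition [5]. Smooth, globally Polyak–Łojasiewicz functions on $\mathbb R^n$ are geodesically convex in some complete metric [6]. A general analytic cost, however, can have a singular critical set, and its degenerate saddles can attract open sets.

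Without nondegeneracy, the available theory mainly describes one trajectory at a time. Bounded trajectories converge [7], and their secants converge [8]. Ding recently proved that they do not oscillate [9]. These facts alone do not bound the sensitivity to initial conditions, or exclude basin boundaries of positive measure.

The contribution of this paper is to construct semi-contraction regions for every nonconstant analytic cost. They contain all bounded trajectories outside a set of dimension at most $n-1$. The main step is a dichotomy that does not use the gradient structure. A non-oscillating trajectory of an analytic system either starts on one of countably many hypersurfaces, or enters open trapping regions in which sensitivity is bounded. The closest earlier result we know is the reduction of singularities along non-oscillating trajectories in dimension three [10]. Our result for gradient flows uses the preprint [9], while the dichotomy is independent of it.

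Section 2 states the main theorem and gives examples. Section 3 develops the dichotomy, and Section 4 applies it to natural gradient descent. Section 5 concludes. The blocks on which the argument rests are constructed in the Supporting Information.

## 2 Semi-Contraction of Analytic Gradient Systems

### 2.1 Main Result

Consider a cost $f:\mathbb R^n\to\mathbb R$, a positive definite metric $\mathbf M(x)$, and the system
$$\dot x=V(x)=-\mathbf M(x)^{-1}\nabla f(x).\tag{1}$$
Let $\varphi_t$ be its flow, $\mathcal B$ the set of points with bounded forward trajectory, and $\varphi_\infty=\lim_{t\to\infty}\varphi_t$. Let $\mathbf H$ be the Riemannian Hessian of $f$, and let $\lambda(x)$ be the least nonnegative number with $\mathbf H\succeq-\lambda\mathbf M$. By [1, Theorem 1], virtual displacements satisfy
$$\tfrac{d}{dt}\,\delta x^\top\mathbf M\,\delta x=-2\,\delta x^\top\mathbf H\,\delta x\le2\lambda\,\delta x^\top\mathbf M\,\delta x.\tag{2}$$
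A system is *semi-contracting* in a metric if virtual displacements never lengthen in that metric.

**Definition 1 (Thin Set).** A subset of $\mathbb R^n$ is *thin* if it is covered by countably many graphs of Lipschitz functions over hyperplanes.

Thin sets have measure zero and Hausdorff dimension at most $n-1$.

**Theorem 1 (Semi-Contraction Outside a Thin Set).** *Let $f$ and $\mathbf M$ be real analytic, with $f$ nonconstant, and fix an integer $k\ge1$. There is an open forward invariant set $\mathcal U\subset\mathcal B$ of noncritical points such that $\mathcal B\setminus\mathcal U$ is thin and the following hold.*

*(a) Each point of $\mathcal U$ has a neighborhood on which, for some $C,\beta>0$ and all $t\ge0$,*
$$\lambda\circ\varphi_t+|\partial_t\varphi_t|+\|\partial_tD\varphi_t\|\le C(1+t)^{-1-\beta}.$$

*(b) System (1) is semi-contracting on $\mathcal U$ in a metric $e^{2\psi}\mathbf M$, where $\psi>0$ is $C^\infty$ and tends to zero along every trajectory.*

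*(c) The map $\varphi_\infty$ is $C^k$ on $\mathcal U$.*

This recovers, region by region, the connectedness of limit points found in [1] under global semi-contraction.

**Corollary 1.** *Assume also that all trajectories are bounded. Then $\mathbb R^n$ is the disjoint union of a closed thin set and countably many connected, open, forward invariant semi-contraction regions. In each region, the limit points form a path-connected set of equal cost. For every $c$, the boundary of the basin $\{f\circ\varphi_\infty=c\}$ is thin.*

*Proof.* Take the components of $\mathcal U$. On each, $\varphi_\infty$ is $C^1$ with values in the critical set, so $f\circ\varphi_\infty$ has zero derivative. ∎

### 2.2 Examples

In these examples $\mathbf M=I$.

**Example 1.** Removing the attracting sets of saddles is not enough. Every critical point of $f=x_1^2x_2^2/2$ is a global minimum. The flow conserves $x_1^2-x_2^2$, so $\varphi_\infty=(\sqrt{x_1^2-x_2^2},0)$ when $x_1>|x_2|$. This map is not Lipschitz near the diagonals, along which $\lambda\sim1/(2t)$. The diagonals must therefore be removed, and the dimension $n-1$ is sharp.

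**Example 2.** For $f=x^3/3$, all trajectories with $x>0$ converge to the inflection point. Limits of trajectories in $\mathcal U$ need not be local minima.

**Example 3.** Smoothness cannot replace analyticity. Let $S\subset[0,1]$ be a Cantor set of positive measure containing $0$. Choose a smooth $g$ whose derivative is zero on $S$, negative on $(-\infty,0)$, and positive elsewhere. Put $f=g(x_1)+x_2^2/2$. All trajectories are bounded, and the critical set is null. On a gap $(a,b)$ of $S$, the $x_1$-flow fixes $b$ and sends all interior points toward $a$. Hence $D\varphi_t$ is unbounded near every point of $S\times\mathbb R$, a set of positive measure.

## 3 Stability of Non-Oscillating Trajectories

In this section $V$ is any analytic vector field on $\mathbb R^n$.

**Definition 2.** A trajectory is *non-oscillating* if it is bounded and $(t,x(t))$ is eventually inside or eventually outside each globally subanalytic set.

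**Theorem 2 (Almost Every Non-Oscillating Trajectory Is Stable).** *There is a thin set $\mathcal N$ with the following property. If $x\notin\mathcal N$ has a non-oscillating trajectory and $k\ge1$, then on some neighborhood of $x$ all trajectories converge and $\varphi_\infty$ is $C^k$.*

### 3.1 Functions Along a Curve

Globally subanalytic sets and functions form an o-minimal structure [11]. They are closed under first-order constructions and admit analytic cell decompositions. Such functions of one variable are polynomially bounded at infinity.

We use the preparation theorem [12, 13]. Given a globally subanalytic $h(z,y)$ with $y\in\mathbb R$, there is a finite partition into cells such that, on each cell that is not a graph over $z$,
$$h=a(z)\,|y-\theta(z)|^{q}\;U\big(b_1(z)|y-\theta(z)|^{q_1},\dots,b_r(z)|y-\theta(z)|^{q_r}\big).\tag{3}$$
The exponents are rational, and $a,\theta,b_i$ are globally subanalytic. The argument of $U$ stays in a compact set near which $U$ is analytic and nonzero.

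To count exceptional sets, we restrict to a countable family. Start from the restrictions of $V$ to the cubes $[-j,j]^n$. Close under first-order constructions without real parameters, adjoin one analytic cell decomposition and one preparation for each object obtained, and repeat. *Definable* will mean belonging to the resulting **countable** family.

A set *contains* a curve $\gamma$ in $\mathbb R^d$ if it contains $\gamma(t)$ for all large $t$. The curve is *generic* if each definable set or its complement contains it, and no nowhere dense definable set does.

The germs of definable functions along a generic curve form a real closed field $K$. Each element has an eventual sign and a limit in $[-\infty,\infty]$. An identity in $K$ holds on an open set containing $\gamma$, so it can be differentiated. Write $\langle y_1,\dots,y_j\rangle$ for the subfield of definable functions of $y_1,\dots,y_j\in K$. A tuple is *independent* if no entry lies in the field generated by the preceding ones. Every independent tuple extends to a definable coordinate system on an open set containing $\gamma$.

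By (3), adjoining $y$ to a subfield $L$ adds at most one new order of magnitude, up to rational powers and factors in $L$. Indeed, if $|y-\theta|$ is comparable to no element of $L$, then each $|y-\theta'|$ is comparable to $|y-\theta|$ or to $|\theta-\theta'|$. The orders of magnitude in $K$ thus form a $\mathbb Q$-vector space of dimension at most $d$.

Call $\tau\in K$ a *clock* if $\tau\to+\infty$. Two clocks are in the same *class* if their logarithms are comparable. There are finitely many classes, ordered from slowest to fastest.

**Definition 3 (Admissible Field).** A definable vector field $W$ is *admissible* along $\gamma$ if, for each clock $\tau$:

- (A1) $W\tau/\tau$ is bounded below by a positive constant and is $o(\tau^\epsilon)$ for every $\epsilon>0$;
- (A2) $(Wh/h)/(W\tau/\tau)\to a$ whenever $h\in K\setminus\{0\}$ and $\log|h|/\log\tau\to a\in\mathbb R$.

### 3.2 Blocks

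The next definition adapts isolating blocks [14] and cone conditions to this setting.

**Definition 4 (Block).** A *block* for $(W,\tau)$ is a set
$$X=\{p\in O:\ b_i(p)\le1,\ |F_j(p)|\le1\text{ for all }i,j\}$$
together with a field of quadratic forms $Q$. Here $O$ is open and definable, and all data are definable and analytic on $O$. There are finitely many scalar functions $b_i$ and vector functions $F_j$. Let $l$ be the total dimension of $F=(F_j)$. We require:

- (B1) $X\cap\{\tau\le T\}$ is compact for every $T$.
- (B2) On $X$, we have $Wb_i<0$ where $b_i=1$, and $W|F_j|^2>0$ where $|F_j|=1$.
- (B3) On $X$, the form $Q$ has $l$ negative eigenvalues, $Q+|dF|^2\succ0$, and the Lie derivative of $Q$ along $W$ is negative definite.

Write $X^\circ$ for the set where all the defining inequalities are strict. Orbits exit only through the faces $|F_j|=1$.

**Proposition 1 (Existence of Blocks).** *Let $W$ be admissible along a generic curve $\gamma$ with a fastest clock $\tau$. Let $A$ be a definable set containing $\gamma$, let $\mathcal H$ be a finite set of bounded elements of $K$, and let $k\ge1$. There is a block with $O\subset A$ such that $X^\circ$ contains $\gamma$ and $F\to0$ along $\gamma$. Moreover:*

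- *(B4) If $l=0$, finitely many further definable analytic inequalities define a set $X'$ of $k$-jets of curves based in $X$. They hold strictly at constant curves in $X^\circ$. The set $X'$ satisfies (B1) and (B2), with no exit faces, for the flow induced on jets. The derivatives of orders $1,\dots,k$ of each $h\in\mathcal H$ are bounded on $X'$.*

The proof is in the Supporting Information.

**Proposition 2 (Trapping).** *There is a thin set $\mathcal N$ with the following property. Let $x\notin\mathcal N$ have a non-oscillating trajectory. Then $\gamma(t)=(t,x(t))$ is generic. Given $A,\mathcal H,k$ as above, there are a positive multiple $W$ of $(1,V)$, with flow $\Phi_s$, and a neighborhood $B$ of some point $\gamma(T)$, such that:*

- *$\Phi_s(B)\subset A$ for all $s\ge0$, and $t\to\infty$ along these orbits;*
- *for $h\in\mathcal H$, the derivatives of $h\circ\Phi_s$ of orders $1,\dots,k$ are bounded on $B$, uniformly in $s$.*

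*Proof.* **Non-generic curves.** Suppose a nowhere dense definable set contains $\gamma$. Its slice at a large integer time $j$ is a finite union of manifolds of dimension less than $n$, and this slice contains $\varphi_j(x)$. There are countably many such slices, so these points $x$ form a thin set. Put them in $\mathcal N$.

**Change of time.** Now let $\gamma$ be generic. Then $K$ is closed under $d/dt$, so its elements are eventually monotone. Choose clocks $\tau_1,\dots,\tau_J=\tau$ representing the classes in increasing order, and set
$$W=(\tau_1/\dot\tau_1)\,(1,V).$$
The new time is $s=\log\tau_1$. L'Hôpital's rule gives (A2) and the lower bound in (A1). The upper bound holds because otherwise a clock would become infinite at finite $s$.

Shrink $A$ so that it also imposes the following inequalities, which hold along $\gamma$ for suitable rational constants:
$$\dot\tau_1>0,\qquad\tau_j\ge1,\qquad t\ge\tau_1^{\epsilon},\qquad|W\tau_j|\le\tau_j\tau_{j-1}^C\quad(j\ge2).$$
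Apply Proposition 1. On bounded $s$-intervals, these inequalities bound $\tau_1,\dots,\tau_J$ in turn. By (B1), orbits that start in a compact set and stay in $X$ for a bounded time stay in a compact subset of $X$. Along an orbit that stays forever, $t\to\infty$.

If $l=0$, then $X$ and $X'$ are forward invariant. The jets of all sufficiently slowly parameterized lines through points near $\gamma(T)$ belong to $X'$. Thus (B4) bounds directional derivatives, and polarization gives the conclusion.

**Blocks with exits.** Put $x$ in $\mathcal N$ if some block obtained in this way has $l>0$. There are countably many definable blocks and fields $W$, so it suffices to treat one. Let $E$ be the set of points whose forward orbit stays in $X^\circ$, with $|F|$ nonincreasing and tending to zero. Each $\gamma$ giving this block eventually lies in $E$.

We claim that each $p\in E$ is the vertex of an open cone that contains no nearby point of $E$. Choose a direction on which $Q_p<0$. There are $c,r>0$ such that each nearby direction is tangent to a flat open $l$-disc $\Delta\subset X^\circ$, of center $p$ and radius $r$, on whose tangent vectors $Q\le-c^2|\cdot|^2$.

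Let $\Delta_s$ be the part of $\Delta$ that stays in $X^\circ$ through time $s$, and put $F^s=F\circ\Phi_s$. For tangent vectors $\xi$ to $\Delta_s$, (B3) gives
$$|dF^s\xi|^2\ge-Q(D\Phi_s\xi)\ge c^2|\xi|^2.$$
So $F^s$ is a local diffeomorphism from $\Delta_s$ into a product $\mathbb B$ of open unit balls.

The orbit of a limit point of $\Delta_s$ in $\Delta$ stays in $X$ through time $s$. By (B2), it touches no face $b_i=1$, and it can touch an exit face only at time $s$. Consequently each segment in $\mathbb B$ that starts at $F^s(p)$ and has length $\ell<cr$ lifts to a path from $p$ in $\Delta_s$, of length at most $\ell/c$.

Let $q\in E\cap\Delta$ be close to $p$. Then $|F^s(q)-F^s(p)|<cr$ for all $s$. This follows from continuity up to a time at which $|F^s(p)|<cr/4$, and from monotonicity afterwards. Let $q_s$ be the endpoint of the lifted segment from $F^s(p)$ to $F^s(q)$. It is continuous in $s$, and $q_0=q$. Local injectivity shows that $\{s:q_s=q\}$ is open as well as closed. Therefore
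$$|q-p|\le|F^s(q)-F^s(p)|/c\longrightarrow0.$$
The required closeness is uniform over the discs, which proves the claim.

Now put $E_j=\{x:(j,\varphi_jx)\in E\}$. The local diffeomorphism $(t,x)\mapsto(t,\varphi_tx)$ maps $(j,\infty)\times E_j$ into $E$. Pulling back a cone at time $j+1$ and projecting shows that $E_j$ has the same cone property. Divide $E_j$ into countably many pieces of small diameter, each with a common cone and radius. No difference of two points in one piece lies in its cone, so each piece lies on a Lipschitz graph. Hence $E_j$ is thin. ∎

*Proof of Theorem 2.* Let $A$ bound $|x|$ and fix the signs of the components of $V$. Apply Proposition 2 with order $k+1$, taking for $\mathcal H$ the coordinates of $x$. Nearby trajectories have bounded, eventually monotone coordinates, so they converge. The derivative bounds make their limit a $C^k$ function of the initial point. ∎

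## 4 Applying the Blocks to Natural Gradient Descent

We use two results about gradients of analytic functions on analytic Riemannian manifolds.

- **Łojasiewicz [7].** A precompact trajectory converges, and its distance to the limit is $O(t^{-a})$ for some $a>0$.
- **Non-oscillation [9].** A trajectory converging to $p$ is eventually inside or eventually outside each set that is subanalytic near $p$.

Apply the second to $f(x)+u^3/3$ in the product metric, with $u=1/t$. It follows that every bounded trajectory of (1) is non-oscillating in the sense of Definition 2. When forming the definable family, we also include the restrictions of $f$ and $\mathbf M$ to cubes.

*Proof of Theorem 1.* Fix $x\in\mathcal B\setminus\mathcal N$.

**Sensitivity.** Suppose $\dot u\in K$ and $u-u(\infty)=O(t^{-a})$. Then $\dot u$ eventually has constant sign and nonincreasing magnitude. Integration over $[t/2,t]$ gives $\dot u=O(t^{-1-a})$.

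Choose a rational $\beta>0$ with $x(t)-\varphi_\infty(x)=O(t^{-3\beta})$. Then $u=t^{1+\beta}V(x)$ satisfies $u=O(t^{-2\beta})$ and $\dot u=O(t^{-1-2\beta})$. Apply Proposition 2 with $\mathcal H$ consisting of $t^{-\beta}$ and the components of $u$. Let $A$ bound $|x|$ and impose $|u|\le1$ and $|\dot u|\le t^{-1-\beta}$.

For a nearby trajectory, transport a unit spatial displacement at time $T$ by $D\Phi_s$, obtaining $\xi=(\xi_t,\xi_x)$. Both $du(\xi)$ and $t^{-1-\beta}\xi_t$ are uniformly bounded. The displacement at equal physical time is $\delta x=\xi_x-\xi_tV$. Hence
$$t^{1+\beta}\,\delta\dot x=t^{1+\beta}DV\,\delta x=du(\xi)-\xi_t\dot u=O(1).\tag{4}$$
This gives the last two bounds in (a).

**Curvature.** Along the trajectory of $x$, use $\mathbf M$-norms and the covariant derivative $\nabla_t$. The variational equation is $\nabla_t\delta x=-\mathbf M^{-1}\mathbf H\,\delta x$. By (4) and the bound on $\dot x$, each solution satisfies
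$$|\mathbf M^{-1}\mathbf H\,\delta x|=O(t^{-1-\beta}).$$

Either $\lambda$ is eventually zero or it is eventually positive. In the second case, let $\Pi$ be the orthogonal projector onto the lowest eigenspace of $\mathbf M^{-1}\mathbf H$. Its entries are bounded elements of $K$, hence eventually monotone. The trajectory has finite length, so $\int_T^\infty\|\nabla_t\Pi\|\,dt\le1/2$ for large $T$.

Choose a unit vector $\delta x(T)$ in the range of $\Pi(T)$, and put $I(t)=\int_T^t\lambda$. By (2), $|\delta x|\le e^I$. Also
$$\nabla_t(e^{-I}\Pi\,\delta x)=e^{-I}(\nabla_t\Pi)\,\delta x,$$
so $|\Pi\,\delta x|\ge e^I/2\ge1/2$. Therefore
$$\lambda\le2\,|\mathbf M^{-1}\mathbf H\,\delta x|=O(t^{-1-\beta}).$$
Apply Proposition 2 again, with $A$ imposing $\lambda\le t^{-1-\beta/2}$. This proves (a) near $x$, with exponent $\beta/2$. Theorem 2 gives (c) near $x$.

Let $\mathcal U$ be the set of noncritical points near which (a) and (c) hold. It is open, forward invariant, and contained in $\mathcal B$. The critical set of a nonconstant analytic function is thin, so $\mathcal B\setminus\mathcal U$ is thin.

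**The metric.** By (a), the function
$$\psi_0(x)=\int_0^\infty(\lambda+|V|^2)(\varphi_tx)\,dt$$
is continuous and positive on $\mathcal U$, and it tends to zero along trajectories. Its derivative along the flow is continuous and equals $-\lambda-|V|^2<-\lambda$.

In a flow box, convolution approximates both $\psi_0$ and $V\psi_0$ locally uniformly. Patch sufficiently close approximations with a locally finite partition of unity. The result is a smooth $\psi$ with $\psi_0/2<\psi<2\psi_0$ and $V\psi<-\lambda$. By (2), $e^{2\psi}\delta x^\top\mathbf M\,\delta x$ is nonincreasing, which proves (b). ∎

## 5 Conclusions

For analytic costs, the semi-contraction regions proposed in [1] exist and contain almost every bounded trajectory. A scalar correction to the natural metric suffices. The excluded set can contain trajectories that converge to global minima, but its dimension is at most $n-1$.

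The constants in Theorem 1 are local and are not computed, and $\mathcal U$ may depend on $k$. The theorem does not address unbounded trajectories or discrete algorithms. Quantitative bounds for specific network architectures would be a useful next step.

## Supporting Information

### Proof of Proposition 1

We expand all coordinates in the fastest class and use induction on the slower variables.

Fix $W,\gamma,\tau$ as in the proposition. For any function $u(t)$, define its *value*
$$v(u)=\liminf_{t\to\infty}\frac{-\log|u|}{\log\tau}.$$
For nonzero $u\in K$, this is a finite limit. Put $\hat\alpha=W\tau/\tau$ and $D=W/\hat\alpha$. Admissibility gives
$$v(\hat\alpha)=0,\qquad Dh/h\to-v(h)\quad(h\in K\setminus\{0\}).\tag{5}$$

Choose a maximal independent tuple $\zeta$ such that $v=0$ on the nonzero elements of $K_-=\langle\zeta\rangle$. Choose positive $m_1=1/\tau,m_2,\dots,m_p\in K$ whose values form a $\mathbb Q$-basis of $v(K\setminus\{0\})$. Put
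$$z=(\zeta,m),\qquad\mu=\log m,\qquad K_0=\langle z\rangle.$$
Derivatives in $z$ will always mean derivatives in $(\zeta,\mu)$.

A *term* is an element $c(\zeta)m^q$ with $c\in K_-$ and $q\in\mathbb Q^p$. Nonzero terms with different exponents have different values. Let $\mathcal P$ be the ring of finite sums of terms. A *sector* is a set
$$\{\zeta\in A_-,\quad\tau>T(\zeta),\quad\tau^{-q_i^+}<m_i<\tau^{-q_i^-}\ \ (i\ge2)\}.$$
Here $A_-$ is an open definable set containing the curve $\zeta$, the function $T\ge2$ is continuous and definable, and $q_i^\pm$ are rationals with $q_i^-<v(m_i)<q_i^+$.

For an arbitrary vector $\xi(t)$ along the curve, write $\xi h=dh\cdot\xi$. Call $\xi$ *small on* a subfield $L$ if $v(\xi h)\ge v(h)$ for all $h\in L$. Logarithmic differentiation of (3) gives the following criterion.

> **(E)** If $\xi$ is small on $L$, and $v(\xi(y-\theta))\ge v(y-\theta)$ for all $\theta\in L$, then $\xi$ is small on $L\langle y\rangle$.

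**Lemma A.1.**

*(a) The tuple $z$ is independent, and every definable set containing the curve $z$ contains a sector.*

*(b) The derivatives in $z$ are small on $K_0$.*

*(c) Each nonzero $h\in K$ has a leading term $e$, meaning that $v(h-e)>v(h)$.*

*(d) $\mathcal P$ is $v$-dense in $K_0$.*

*Proof.* Adjoin the $m_j$ successively. Along with (a), we show that each nonzero element is, on some sector, between two positive constant multiples of a term.

Assume this for $L=\langle\zeta,m_1,\dots,m_{j-1}\rangle$. Every $\theta\in L$ has $v(\theta)\ne v(m_j)$. So $m_j\notin L$, and on a small sector one of $m_j,|\theta|$ exceeds twice the other. Applied to the walls of a cell containing the curve, this gives (a). Applied to the center in (3), it gives comparability with a term. Since $v(m_j-\theta)=\min\{v(m_j),v(\theta)\}$, criterion (E) gives (b).

For (c), divide by a monomial so that $v(h)=0$. If $v(h-c)=0$ for all $c\in K_-$, then (3) shows that $v$ vanishes on the nonzero elements of $K_-\langle h\rangle$. This contradicts maximality.

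For (d), the closure of $\mathcal P$ in $K$ is a ring. Binomial expansion about leading terms shows that it is closed under rational powers of nonzero absolute values. Taylor expansion shows that it is closed under the units $U$ in (3). Induction on $j$ finishes the proof. ∎

By (5) and (c), there are vectors $g(\zeta)$ and $a(\zeta)$ with
$$v(W\zeta-g)>0,\qquad v(W\mu-a)>0.$$
Put $\alpha=-a_1$. Then $\alpha\sim\hat\alpha$ and $a_i/\alpha\to-v(m_i)$.

For $h\in K_-$, the difference $Wh-gh$ has positive value, so it is negligible compared with every nonzero element of $K_-$. Thus $g$ is admissible along $\zeta$. If $K_-$ has no clocks, its nonzero elements are bounded above and away from zero in magnitude. In that case (5) gives $g\to0$, hence $g=0$.

The next lemma excludes expansions whose exponents accumulate at a finite value. It is in the spirit of Grigoriev and Singer [15]. Measuring distances to subfields by derivations is an idea from valuation theory; see [16].

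**Lemma A.2.** *$\mathcal P$ is $v$-dense in $K$.*

*Proof.* Put $\rho(h)=\sup_{\theta\in\mathcal P}v(h-\theta)$. By Lemma A.1(c), a finite supremum is never attained.

First suppose $\rho(h)<\infty$. We construct $\xi$, small on $K$, with
$$\xi z=0,\qquad\xi h=\tau^{-\rho(h)}.\tag{6}$$
By Lemma A.1(d), $h\notin K_0$, and (E) shows that (6) makes $\xi$ small on $K_0\langle h\rangle$.

Adjoin the remaining coordinates one at a time. To adjoin $y$ to $L$, choose $\theta_i\in L$ such that $r_i=v(y-\theta_i)$ is nondecreasing and cofinal in $v(y-L)$. For $i\ge j$ we have $v(\xi\theta_i-\xi\theta_j)\ge r_j$. Define $\xi y=\xi\theta_i$ on $[T_i,T_{i+1})$, where $T_i\to\infty$ is chosen so that
$$|\xi\theta_i-\xi\theta_j|\le\tau^{-r_j+1/i}\qquad(j\le i,\ t\ge T_i).$$
Then $v(\xi y-\xi\theta_j)\ge r_j$ for all $j$. Smallness on $L$ extends this to the hypothesis of (E) for every $\theta\in L$, which completes the construction. Since $\xi$ annihilates $\mathcal P$, it satisfies $v(\xi u)\ge\rho(u)$ for every $u\in K$.

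Now suppose $\rho=\rho(u)<\infty$ for some $u\in K$. The operator $D_0=(g\cdot\partial_\zeta+a\cdot\partial_\mu)/\alpha$ preserves each space $K_-m^q$. For some $\eta>0$,
$$v(D\theta-D_0\theta)\ge v(\theta)+\eta\qquad(\theta\in\mathcal P).$$
Subtract an element of $\mathcal P$ from $u$ so that $v(u)>\rho-\eta$. Whenever $\theta\in\mathcal P$ and $v(u-\theta)>v(u)$, we then have
$$v(D^j\theta-D_0^j\theta)>\rho\quad\text{for all }j.\tag{7}$$
Together with (5), this gives $\rho(D^ju)\ge\rho$.

The $d+1$ differentials of $u,Du,\dots,D^du$ are linearly dependent over $K$. Write
$$\sum_jp_j\,d(D^ju)=0,\qquad\max_j|p_j|=1.$$
Choose $\bar p_j\in K_-$ with $v(p_j-\bar p_j)>0$, and put $P=\sum\bar p_jD^j$. Every $\xi$ that is small on $K$ and annihilates $z$ satisfies
$$\xi Pu=\sum_j(\bar p_j-p_j)\,\xi D^ju,$$
which has value greater than $\rho$. By (6), $\rho(Pu)>\rho$. Choose $b\in\mathcal P$ with $v(Pu-b)>\rho$.

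There are $\theta\in\mathcal P$ with $r=v(u-\theta)$ arbitrarily close to $\rho$ and with all terms of value less than $r$. To obtain one, truncate any good approximation. We may choose $r>v(u)$ so that $r\ne0$, no term of $b$ has value $r$, and $\pi(-r)\ne0$, where $\pi(X)=\sum(\lim p_j)X^j$ is a nonzero polynomial.

By (5), $P(u-\theta)\sim\pi(-r)(u-\theta)$, so $P(u-\theta)$ has value $r$. By (7), however, it differs from $b-\sum\bar p_jD_0^j\theta$ by an element of value greater than $\rho$. This finite sum has no term of value $r$, a contradiction. ∎

We next need an approximate form of Turrittin's reduction [17]. Write $B^G=GBG^{-1}+(DG)G^{-1}$ for the matrix of the system $Dy=By$ after the change of frame $y\mapsto Gy$.

**Lemma A.3.** *Let $B\in K^{r\times r}$ satisfy $\|B\|=O(R)$, where $R\in K$ and $R\ge1$. There is $G\in GL_r(K)$ with $\|G\|\|G^{-1}\|=O(R^{C_r})$ and $B^G=\Lambda+O(1)$. Here $C_r$ depends only on $r$, and $\Lambda$ is block diagonal with scalar blocks and blocks of the form $\begin{pmatrix}a&-b\\b&a\end{pmatrix}$.*

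*Proof.* We use induction on $r$, proving also the version over $K[i]$ with $\Lambda$ diagonal. By (5), $(DG)G^{-1}$ is bounded if $G$ is diagonal, or if $G$ and $G^{-1}$ are bounded. We may assume $r\ge2$ and $R\to\infty$.

Every linear system over a differential field of characteristic zero with nonzero derivation has a cyclic vector [18]. So the system is equivalent to a scalar equation, which for a suitable $c$ reads
$$(D-c)^ru=\sum_{j\le r-2}p_j(D-c)^ju.$$
Put $R_1=\max_j\{1,|p_j|^{1/(r-j)}\}$. In the frame $R_1^{-j}(D-c)^ju$, the matrix is $cI+R_1E+O(1)$ with $E$ bounded and traceless. If $R_1\to\infty$, the limit of $E$ is not nilpotent, so it has at least two distinct eigenvalues.

We first replace this change of frame by one with condition number $O(R^{2r})$. Let $U_1SU_2$ be its singular value decomposition, with $s_1\ge\dots\ge s_r$. Then
$$B_2:=B^{SU_2}=SB_1S^{-1},\qquad\|B_1\|=O(R).$$
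Comparing eigenvalues gives $c,R_1=O(R)$, and hence $\|B_2\|=O(R)$. Replace every ratio $s_i/s_{i+1}$ that exceeds $R^2$ by $R$. Entries across a shortened gap become bounded, by the bound on $B_2$ above the diagonal and the bound on $B_1$ below it. The other entries change by $O(1)$. Since $B_2$ was block triangular up to $O(1)$, the new matrix again has the form $cI+R_1E+O(1)$ with $E$ bounded. When $R_1\to\infty$, the limit of $E$ keeps its eigenvalues.

If $R_1$ is bounded, we are done. Otherwise divide the limiting eigenvalues into two groups. A bounded change of frame with bounded inverse gives $B_0+Y$, where $B_0$ has two diagonal blocks and $Y=O(1)$ is off-diagonal. Solve $ZB_0-B_0Z=-Y$, with $Z=O(\|Y\|/R_1)$. The change of frame $I+Z$ produces
$$B_0+(ZY+DZ)(I+Z)^{-1},$$
which reduces the coupling by a factor $O(1/R_1)$. After enough repetitions, the coupling stays bounded under the changes of frame supplied by induction. These are applied to the two blocks minus $cI$, with $R_1$ in place of $R$, and are normalized to have norm one.

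In the real case, use conjugation-invariant groups when possible. Otherwise the limiting spectrum is a single conjugate pair. Then split into two conjugate blocks, a symmetry that the iteration preserves, and apply the complex statement to one of them. ∎

*Proof of Proposition 1.* We use induction on $d$, noting that $\dim\zeta<d$.

**Step 1: Normal coordinates.** Complete $z$ to coordinates $(z,w)$. If $w$ is empty, omit the normal variables below. For $h\in\mathcal H$, choose a bounded $h_-\in K_-$ with $v(h-h_-)>0$. Fix a rational $0<\eta<1$ such that the *remainders*
$$W\zeta-g,\qquad W\mu-a,\qquad h-h_-$$
all have value greater than $3\eta$.

By Lemma A.2, $w$ can be approximated to any value by vectors $\theta$ with entries in $\mathcal P$. The normal linearization of the equation for $w-\theta(z)$, evaluated along $\gamma$, is
$$B_\theta=\hat\alpha^{-1}\big[\partial_w(Ww)-\partial_z\theta\;\partial_w(W\zeta,W\mu)\big].$$
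For good approximations $\theta,\theta_0$, and a constant $C_0$ independent of them,
$$\|B_\theta\|=O(\tau^{C_0}),\qquad v(B_\theta-B_{\theta_0})\ge v(\theta-\theta_0)-C_0.$$
The exponent in Lemma A.3 is uniform. So for a sufficiently good $\theta_0$, the frame $G$ for $B_{\theta_0}$ also works for every better $\theta$, with the same $\Lambda$ and the same asymptotic bound on the $O(1)$ term. By Lemma A.2 and (5), we may take the entries of $G$ in $\mathcal P$.

Split $\Lambda=\operatorname{diag}(\Lambda_s,\Lambda_u)$ so that the symmetric part of $\Lambda_s$ tends to $-\infty$ and that of $\Lambda_u$ is bounded below. For a large integer $N$, choose $\theta$ with $v(w-\theta)>3N$, and put
$$\omega=(\omega_s,\omega_u)=\tau^NG(z)(w-\theta(z)).$$
Then $\omega\to0$ along $\gamma$.

Consider the fiber $|\omega_s|,|\omega_u|\le2$ over $z(t)$. As $t\to\infty$, the following estimates hold uniformly on it, for derivatives of order at most $k$, with an exponent $C$ independent of $N$.

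1. The fiber lies in $A$, and all the data are analytic near it.
2. The remainders and their $z$-derivatives are $O(\tau^{-3\eta})$. Their derivatives involving $\omega$ are $O(\tau^{C-N})$.
3. The derivatives of $\Omega=W\omega$ are $O(\tau^C)$. Those involving $\omega$ at least twice are $O(\tau^{C-N})$.
4. $\Omega(z,0)=o(1)$, and $\partial_\omega\Omega=\hat\alpha(\Lambda+NI+O(1))$, with the last bound independent of $N$.

To verify these, note that every positive element of $K$ lies between two powers of $\tau$. So, for some $C$, a ball of radius $\tau^{-C}$ about $w(t)$ lies in the required domains. On it, the original data and their derivatives up to order $k+2$ are $O(\tau^C)$. The same bound holds for $G^{\pm1}$, $\theta$ and their derivatives.

At $w=\theta(z)$, the remainders lie in $K_0$ and still have value greater than $3\eta$. By (5) and the mean value theorem, the function $W(w-\theta)$, evaluated at $w=\theta(z)$, has value at least $3N-C$. Lemma A.1(b) gives the same bounds for the $z$-derivatives of these elements. Taylor expansion in $w$ now yields 1–4, after enlarging $C$.

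Fix $N>2C+k(C+2)+4$, large also compared with the $O(1)$ term and the lower bound for $\Lambda_u$. Put $J=\operatorname{diag}(I,-I)$. For large $t$ and $|\omega_s|,|\omega_u|\le1$, estimate 4 gives
$$\omega_s\cdot\Omega_s<0\ \text{ if }|\omega_s|=1,\qquad\omega_u\cdot\Omega_u>0\ \text{ if }|\omega_u|=1,\tag{8}$$
$$2\operatorname{sym}\!\big[J(\partial_\omega\Omega-\tfrac12N\hat\alpha I)\big]\preceq-I,\qquad\operatorname{sym}\partial_{\omega_s}\Omega_s\preceq0.\tag{9}$$

With fixed rational constants, the validity of 1–3, (8) and (9) on the fiber is a definable condition on $z$. By Lemma A.1(a), it holds on a sector with base $A_-$. Choose narrower rational bounds
$$q_i^-<r_i^-<v(m_i)<r_i^+<q_i^+.$$
Shrink $A_-$ so that $g,a,T$ and the $h_-$ are analytic there. Require also that $\alpha$ be bounded below by a positive constant, and that $-a_i/\alpha$ stay in a compact subinterval of $(r_i^-,r_i^+)$.

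**Step 2: The slower block.** Put $\epsilon=\eta/(4k)$.

Suppose first that $K_-$ has a fastest clock $\tau_-$. By (A2), $\kappa=\alpha\tau_-/(g\tau_-)$ is a clock. Require on $A_-$ that $\tau_-$ and $\kappa$ be analytic, with $\tau_-\ge1$, $\kappa>0$ and $g\kappa>0$. Induction gives a block $(O_-,X_-,F_-,Q_-)$ for $g$ inside $A_-$, with the functions $h_-$ in place of $\mathcal H$.

By (B1) and polynomial boundedness, every continuous definable function on a closed definable subset of $X_-$ is bounded by a constant times a power of $\tau_-$. This covers $T(\zeta)$, the derivatives of the slower data, and the reciprocals of $g\kappa$ and of the margins in (B2) and (B3). The same holds on the jet set $X'_-$, when present. Impose
$$\tau\ge T_0\tau_-^{\nu},\qquad\kappa\ge2\nu.\tag{10}$$
Take $\nu$ large and then $T_0$ large. Each of the finitely many products of slower quantities used below is then at most $\tau^\epsilon$.

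If $K_-$ has no clocks, then $g=0$ and $\zeta$ converges to an interior point of $A_-$. Choose a closed rational ball $|\zeta-c|\le r$ in $A_-$ with that point in its interior. Take $O_-=A_-$ and no $F_-$. In place of the slower block and (10), use
$$|\zeta-c|^2/r^2+\tau^{-\eta}\le1,\qquad\tau\ge T_0,\qquad Q_-=(1+\tau^{-\eta})|\delta\zeta|^2.$$
For the slower jet set, use $\sum_{j=1}^k|\delta^j\zeta|^2+\tau^{-\eta}\le1$, where $\delta^j$ denotes the $j$th derivative along a curve. The decay of $\tau^{-\eta}$ supplies margins of order $\tau^{-\eta}$.

**Step 3: Boundary conditions.** Let $O$ be the set of points over the sector with $\zeta\in O_-$ and $|\omega_s|,|\omega_u|<2$. Define $X$ by the slower inequalities, those added in Step 2, and
$$\tau^{-r_i^+}\le m_i\le\tau^{-r_i^-}\ \ (i\ge2),\qquad|\omega_s|\le1,\qquad|\omega_u|\le1.$$
Put $F=(F_-,\omega_u)$. Then (B1) holds, $X^\circ$ contains $\gamma$, and $F\to0$ along $\gamma$.

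The slower faces keep their signs, since the perturbation $O(\tau^{\epsilon-3\eta})$ is below their margins. The field points inward on the monomial faces by the bounds on $a_i/\alpha$. It points inward on the faces in (10), because $W\kappa>0$ and
$$W\log(\tau_-^\nu/\tau)=\nu\alpha/\kappa-\alpha+O(\nu\tau^{\epsilon-3\eta})<0.$$
Together with (8), this proves (B2).

**Step 4: The quadratic form.** Set
$$Q=Q_-+\tau^{-2\eta}|\delta\mu|^2+\tau^{-N}\big(|\delta\omega_s|^2-|\delta\omega_u|^2\big).$$
It has the required signature, and $Q+|dF|^2\succ0$. By estimates 2 and 3 and by (9), its Lie derivative is at most
$$-c\big(\tau^{-\eta}|\delta\zeta|^2+\tau^{-2\eta}|\delta\mu|^2+\tau^{-N}|\delta\omega|^2\big)+O(\tau^\epsilon)\big(\tau^{-2\eta}|\delta\zeta||\delta\mu|+\tau^{-3\eta}|\delta z|^2+\tau^{C-N}|\delta z||\delta\omega|\big),$$
where $c>0$ and $\delta z=(\delta\zeta,\delta\mu)$. Since $\epsilon\le\eta/4$ and $N>2C+4$, the negative terms absorb the others for large $T_0$. This proves (B3).

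**Step 5: Higher variations.** Suppose $l=0$. Define $X'$ by the slower jet inequalities and
$$|\delta^j\mu|\le\tau^{\eta/k},\qquad|\delta^j\omega|\le\tau^{j(C+2)}\qquad(1\le j\le k).$$
This set satisfies (B1), and the new inequalities are strict at constant curves.

By the chain rule, estimate 2 and the choice of $N$, the variations of the remainders up to order $k$ are $O(\tau^{\epsilon-2\eta})$ on $X'$. Hence the slower jet faces keep their signs, and the variations of each $h\in\mathcal H$ are bounded.

Next, $W(\delta^j\mu)=O(\tau^\epsilon)$, whereas $W(\tau^{\eta/k})\ge c\,\tau^{\eta/k}$. So the field points inward on the faces for $\delta^j\mu$.

Finally, estimate 3 gives
$$W(\delta^j\omega)=\partial_\omega\Omega\,\delta^j\omega+O\big(\tau^{C+\eta+\epsilon+(j-1)(C+2)}\big)+O\big(\tau^{C-N+j(C+2)}\big).$$
The first error collects the terms with a $z$-derivative, and the second collects the remaining nonlinear terms. Both are $o(\tau^{j(C+2)})$. By (9), the linear term does not increase the norm, while the threshold grows at a rate of at least $c\,\tau^{j(C+2)}$. For large $T_0$ the field points inward on these faces too, which proves (B4). ∎
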